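# Minimax-Optimal Multi-Agent Robust Reinforcement Learning When the Uncertainty Level Is Chosen After Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that break the curse of multiple agents in robust Markov games use the uncertainty level $R$ to decide where to sample. Yet $R$ is a tuning parameter, often chosen after the data are collected. We determine the cost of this delay for finite-horizon games with $R$-contamination sets and a generative model. For any fixed number $m$ of agents, learning $\varepsilon$-robust coarse correlated equilibria for all $R\in[0,1]$ from one dataset has minimax sample complexity
$$\widetilde\Theta\left(\frac{H^4S}{\varepsilon^2}\min\Big\{\prod_{i=1}^mA_i,\ \frac H\varepsilon\max_iA_i\Big\}\right),$$
where $H$ is the horizon, $S$ the number of states and $A_i$ the number of actions of agent $i$. A single undecided scalar thus changes the rate from $\varepsilon^{-2}$ to $\varepsilon^{-3}$, until the full curse returns. The same rate holds for Nash equilibria of two-player zero-sum games. We also find the rate when $R$ is known to lie in an interval, and the optimal trade-off between samples drawn before and after $R$ is chosen. When $m\ge3$ agents with large action sets choose their levels separately, the rate becomes $\widetilde\Theta(H^{m+4}S\max_iA_i/\varepsilon^{m+2})$.

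## 1 Introduction

Policies for multi-agent systems are usually trained in a simulator that differs from the real environment. Robust Markov games (RMGs) account for this by letting each agent maximize its worst-case return over a set of kernels around the nominal one. The size of this set is the uncertainty level $R$. The usual learning target is a robust coarse correlated equilibrium (CCE), or a robust Nash equilibrium (NE) in the two-player zero-sum case.

For $R$-contamination sets, Jiao and Li (2024) showed that
$$\widetilde O\Big(H^3S\min\{H,1/R\}\sum_iA_i\big/\varepsilon^2\Big)$$
samples suffice for an $\varepsilon$-robust CCE. Their algorithm avoids the joint action space by sampling each agent's actions only against the current policies of the others. Those policies depend on $R$, so the dataset is tailored to one level.

The nominal environment does not tell us which level to use. One typically compares the solutions at many levels, or waits for information about deployment. With one agent this costs nothing, since uniform sampling serves every level. With several agents, it raises the following question.

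> How many samples are needed if the uncertainty level is chosen only after sampling?

There are two direct strategies: sample every joint action, or solve the game on a grid of about $1/\varepsilon$ levels. Both look wasteful. The games at different levels share one kernel and have Lipschitz-close values, and many one-parameter optimization problems need only $O(\varepsilon^{-1/2})$ approximate solutions (Giesen et al., 2012). We show that the better of the two strategies is nevertheless optimal.

### 1.1 Our contributions

Suppose the level is known to lie in $[R_-,R_+]$, and order the agents so that $A_1\ge\dots\ge A_m$. Define
$$L=\min\Big\{H,\frac1{R_-}\Big\},\qquad N^\star=\frac{H^3SLA_1}{\varepsilon^2},\qquad G=1+\frac H\varepsilon\min\{1,\,L\cdot(R_+-R_-)\}.\tag{1}$$
Here $N^\star$ is the cost of one known level, and $G$ counts the levels distinguishable at accuracy $\varepsilon$. For fixed $m$ and $R_-\le1/2$, we prove the following.

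- **The price of a late choice.** The minimax sample complexity is $\widetilde\Theta(\Gamma N^\star)$, where $\Gamma=\min\{G,A_2\cdots A_m\}$. The lower bound allows adaptive sampling and known rewards. For large action sets, the delay is free only if $R$ is already known to within about $\varepsilon/(HL)$.
- **Warm starts do not help.** A learner that draws $N_0$ samples before the choice and $N_1$ after it needs $N_0/\Gamma+N_1\gtrsim N^\star$. Unless it prepays for all levels, it pays the worst-case cost of starting afresh.
- **Each separate level costs another factor $G$.** If $m\ge3$ agents with large action sets choose their own levels, the complexity is $\widetilde\Theta(G^mN^\star)$.

| Result | Levels | Sample complexity (up to log factors) |
|---|---|---|
| Jiao and Li (2024) | one, known in advance | $H^3S\min\{H,1/R\}A_1/\varepsilon^2$ |
| **Theorems 1 and 2** | one, chosen later in $[0,1]$ | $\min\{H^5SA_1/\varepsilon^3,\ H^4S\prod_iA_i/\varepsilon^2\}$ |
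| **Theorems 1 and 3** | one per agent, chosen later in $[0,1]$ | $H^{m+4}SA_1/\varepsilon^{m+2}$ |

*Table 1: Minimax rates for fixed $m$. The last row assumes $m\ge3$ and $A_m\ge(1+H/\varepsilon)^3$.*

### 1.2 Related works

**Standard Markov games.** Li et al. (2022) introduced Q-FTRL, whose sampling pattern we use. The closest lower bound is due to Zhang et al. (2023). They proved that discounted zero-sum games require order $SA_1A_2$ samples in the state and action counts when the *entire reward function* is withheld. The idea of using late information to steer the equilibrium to unexplored actions is theirs. Here the rewards are known, and the only late information is one number with a Lipschitz effect on all values. The difficulty is to make that number select as many different equilibria as continuity permits.

**Robust Markov games.** For total variation sets, Shi et al. (2024a) allow agent-specific levels and sample all joint actions. Their sampler does not use the levels, but it pays $\prod_iA_i$. Shi et al. (2024b), Jiao and Li (2024) and Wang (2026) remove this product under various uncertainty models, and all use the levels while sampling. The lower bound of Jiao and Li concerns one level and equal sample sizes across state-action pairs. Our case $R_-=R_+$ extends it to adaptive sampling.

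**Families of games.** Gatchel and Wiedenbeck (2023) study the learning of parameterized game families empirically. We know of no earlier minimax rate for learning equilibria along such a family.

**Notations and organization.** The constant $C$ is universal. The positive constants $c_m,C_m$ depend only on $m$. All three may change between occurrences. The notation $\widetilde O,\widetilde\Theta$ hides logarithms and dependence on $m$. We write $L_R=\min\{H,1/R\}$. Section 2 gives the model, Section 3 the algorithm and results, and Section 4 the proof of the upper bound. Section 5 discusses what remains open, and the appendices contain the other proofs.

## 2 Background

### 2.1 Robust Markov games

A game has states $\mathcal S$, action sets $\mathcal A_i$, horizon $H$, deterministic rewards $r_{i,h}(s,\mathbf a)\in[0,1]$ and nominal kernels $P^0_{h,s,\mathbf a}$. It is two-player zero-sum if $m=2$ and $r_{1,h}+r_{2,h}\equiv1$. A Markov joint policy $\pi$ assigns a distribution $\pi_h(\cdot|s)$ over joint actions to each $(h,s)$.

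At level $R$, each row $P^0_{h,s,\mathbf a}$ may be replaced by $(1-R)P^0_{h,s,\mathbf a}+RP'$ for any distribution $P'$. The robust values satisfy $V^{\pi,R}_{i,H+1}=0$ and
$$V^{\pi,R}_{i,h}(s)=\mathbb E_{\mathbf a\sim\pi_h(\cdot|s)}\Big[r_{i,h}(s,\mathbf a)+(1-R)P^0_{h,s,\mathbf a}V^{\pi,R}_{i,h+1}\Big]+R\min V^{\pi,R}_{i,h+1}.\tag{2}$$
For levels $\mathbf R=(R_1,\dots,R_m)$, define
$$\mathsf{gap}^{\mathbf R}(\pi)=\max_{i,s,\pi_i'}\Big\{V_{i,1}^{\pi_i'\times\pi_{-i},R_i}(s)-V_{i,1}^{\pi,R_i}(s)\Big\},$$
where $\pi_i'$ ranges over Markov policies of agent $i$. A policy with gap at most $\varepsilon$ is an $\varepsilon$-robust CCE. If it is also a product policy, it is an $\varepsilon$-robust NE.

### 2.2 Sampling before the level is chosen

A call to the generative model at $(h,s,\mathbf a)$ returns the rewards and a fresh sample from $P^0_{h,s,\mathbf a}$. We consider two sets of admissible levels, with $d$ free parameters:

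- **Common level** ($d=1$): $R_1=\dots=R_m\in[R_-,R_+]$.
- **Agent-specific levels** ($d=m$): $\mathbf R\in[R_-,R_+]^m$.

An *$(N_0,N_1)$-learner* makes at most $N_0$ adaptive calls and is then told $\mathbf R$. It makes at most $N_1$ further adaptive calls and outputs a Markov joint policy. It is *$\varepsilon$-correct* if, for every game and every admissible $\mathbf R$, the output has gap at most $\varepsilon$ with probability at least $3/4$.

## 3 Sample-efficient learning for all uncertainty levels

### 3.1 Algorithm description

The algorithm runs exponential weights at each point of a grid, and all runs share one table of samples. This lets it attain both terms of the minimum at once.

Let $\mathcal G$ consist of the points in $[R_-,R_+]$ of the sequence that starts at $R_-$ and moves from $R$ to $R+\varepsilon/(4HL_R)$. Set
$$\iota=\log\frac{2HS|\mathcal G|^d\sum_iA_i}{\delta},\qquad K=\Big\lceil\frac{6400H^2L\iota}{\varepsilon^2}\Big\rceil .$$
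The table entry $s'(h,s,\mathbf a,k)$, for $k\le K$, is drawn from $P^0_{h,s,\mathbf a}$ when first requested and is then stored.

**Algorithm 1.** For each admissible $\bar{\mathbf R}$ with coordinates in $\mathcal G$, put $\gamma_i=1-\bar R_i$, $\eta_i=\sqrt{\iota/(KL_{\bar R_i})}$ and $\widehat U_{i,H+1}=0$. For $h=H,\dots,1$ and each state $s$:

1. For $k=1,\dots,K$, let $\pi_i^k(a_i)\propto\exp\big(\eta_i\sum_{j<k}Y_i^j(a_i)\big)$ and draw $\mathbf a^k\sim\prod_i\pi_i^k$. For every $i$ and $a_i$, with $\mathbf a=(a_i,\mathbf a^k_{-i})$, compute
$$Y_i^k(a_i)=r_{i,h}(s,\mathbf a)+\gamma_i\widehat U_{i,h+1}\big(s'(h,s,\mathbf a,k)\big).$$
2. Set $\widehat\pi_h(\cdot|s)=\frac1K\sum_k\prod_i\pi_i^k$ and $\widehat U_{i,h}(s)=\max_{a_i}\frac1K\sum_kY_i^k(a_i)$.

When $\mathbf R$ is announced, round each coordinate down to $\mathcal G$ and return the policy $\widehat\pi$ of that run.

### 3.2 Main results

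**Theorem 1.** *Let $0\le R_-\le R_+\le1$, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-robust CCE for all admissible $\mathbf R$ simultaneously. It makes no calls after $\mathbf R$ is announced, and the number of calls before is at most*
$$\frac{CH^3SL\iota}{\varepsilon^2}\min\Big\{\prod_iA_i,\ \big(CG\log(2H)\big)^d\sum_iA_i\Big\}.$$

**Corollary 1.** *In a two-player zero-sum game with a common level, on the same event, the product of the marginals of the returned policy is an $\varepsilon$-robust NE.*

The lower bounds assume
$$m\ge2,\quad H\ge8,\quad S\ge m+2,\quad A_1\ge2,\quad R_-\le\tfrac12,\quad 0<\varepsilon\le c_mH.\tag{3}$$
They hold even if the learner is given the rewards.

**Theorem 2.** *Assume (3), and let $\Gamma=\min\{G,A_2\cdots A_m\}$. Every $\varepsilon$-correct $(N_0,N_1)$-learner for a common level satisfies*
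$$\frac{N_0}{\Gamma}+N_1\ge c_mN^\star.$$
*For $m=2$, this holds even if correctness is required only for zero-sum games.*

The whole trade-off is tight up to logarithms. Theorem 1 gives $(N_0,N_1)=(\widetilde O(\Gamma N^\star),0)$. Waiting for $R$ and applying Theorem 1 to the interval $\{R\}$ gives $(0,\widetilde O(N^\star))$.

**Theorem 3.** *Assume (3) and $m\ge3$, and let $\bar G=\min\{G,A_m^{1/3}\}$. Every $\varepsilon$-correct $(N_0,0)$-learner for agent-specific levels satisfies*
$$N_0\ge\frac{c_m\bar G^mN^\star}{\log^{2m+5}(2\bar G)}.$$

This matches Theorem 1 up to logarithms when $A_m\ge G^3$.

## 4 Analysis

### 4.1 Notations and technical lemmas

Fix a level $R$ and put $\gamma=1-R$. Let $U^\pi_{i,h}(s)\in[0,L_R]$ be the nominal expectation of $\sum_{t=h}^H\gamma^{t-h}r_{i,t}$ under $\pi$, starting from $s$. Let $U^{\star,\pi_{-i}}_{i,h}$ be its maximum over the policies of agent $i$.

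Contamination is known to act as an extra discount (see, e.g., Wang and Zou, 2022). We use this in the following form. Both lemmas are proved in Appendix A.

**Lemma 1.** *For every Markov policy $\pi$ and all levels $R,R'$,*
$$V_{i,h}^{\pi,R}=U^\pi_{i,h}+R\sum_{t=h+1}^H\min U^\pi_{i,t},\qquad\big\|V_{i,1}^{\pi,R}-V_{i,1}^{\pi,R'}\big\|_\infty\le HL_R|R-R'|.$$

**Lemma 2.** *Let $Z_1,\dots,Z_K$ be positive, bounded and adapted to a filtration. With probability at least $1-e^{-\iota}$,*
$$\Big(\prod_kZ_k\Big)^{1/K}\le\frac{e^{\iota/K}}K\sum_k\mathbb E_{k-1}Z_k.$$

### 4.2 Proof of Theorem 1

**Step 1: one-step bounds.** Fix a run and an agent $i$, and drop the index $i$ from $\eta$, $\gamma$ and $\widehat U$. Put
$$\xi=\eta L_{\bar R_i}=\frac{\iota}{\eta K}=\sqrt{L_{\bar R_i}\iota/K}\le1,\qquad\phi(x)=\frac{e^{\eta x}-1}\eta,\qquad\psi(x)=\frac{1-e^{-\eta x}}\eta.$$
By induction, all $Y_i^k$ and $\widehat U_h$ lie in $[0,L_{\bar R_i}]$. Fix $(h,s)$ and write $Y=r_{i,h}(s,\mathbf a)+\gamma\widehat U_{h+1}(s')$, with $s'\sim P^0_{h,s,\mathbf a}$. The table entries used in round $k$ are independent of the earlier history of this run.

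Apply Lemma 2 to $Z_k=e^{-\eta Y_i^k(a_i)}$. Since $\widehat U_h(s)\ge\frac1K\sum_kY_i^k(a_i)$, we get
$$\mathbb E_{a_i\times\widehat\pi_{-i}}e^{-\eta Y}\ge e^{-\eta\widehat U_h(s)-\iota/K}.$$
Next apply it to $Z_k=\sum_{a_i}\pi_i^k(a_i)e^{\eta Y_i^k(a_i)}$. This product telescopes, so $\prod_kZ_k\ge e^{\eta K\widehat U_h(s)}/A_i$. As $\log A_i\le\iota$,
$$\mathbb E_{\widehat\pi}e^{\eta Y}\ge e^{\eta\widehat U_h(s)-2\iota/K}.$$
By a union bound, these inequalities hold for all runs and all $h,s,i,a_i$ with probability at least $1-\delta$. Using $e^{-x}\ge1-x$ and $\eta\widehat U_h\le1$, they imply
$$\psi(\widehat U_h(s))\ge\max_{a_i}\mathbb E_{a_i\times\widehat\pi_{-i}}\psi(Y)-\xi,\qquad\phi(\widehat U_h(s))\le\mathbb E_{\widehat\pi}\phi(Y)+2e\xi.\tag{4}$$

**Step 2: propagating the bounds.** The function $\psi$ is concave, $\phi$ is convex, and both vanish at zero. On $[0,L_{\bar R_i}]$ we have $\psi'\ge1-\xi$ and $\phi'\le1+2\xi$. Hence
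$$\psi(Y)\ge r_{i,h}+\gamma\psi(\widehat U_{h+1}(s'))-\xi,\qquad\phi(Y)\le r_{i,h}+\gamma\phi(\widehat U_{h+1}(s'))+2\xi.$$
Insert these in (4) and unroll the discounted recursions. Since $\psi(x)\le x\le\phi(x)$,
$$U^{\star,\widehat\pi_{-i}}_{i,h}-2L_{\bar R_i}\xi\le\psi(\widehat U_h)\le\phi(\widehat U_h)\le U^{\widehat\pi}_{i,h}+8L_{\bar R_i}\xi\qquad\text{for all }h.\tag{5}$$
The first part of Lemma 1 and the inequality $(1+RH)L_R\le2H$ now give
$$\mathsf{gap}^{\bar{\mathbf R}}(\widehat\pi)\le20H\sqrt{L\iota/K}\le\varepsilon/4.$$

**Step 3: rounding and counting.** By Lemma 1, rounding $R_i$ down to $\bar R_i$ changes the value of every policy by at most $\varepsilon/4$. Therefore $\mathsf{gap}^{\mathbf R}(\widehat\pi)\le\varepsilon$.

Every grid spacing is at least $\varepsilon/(4HL)$. The grid also has spacing $\varepsilon/(4H^2)$ below $1/H$, and ratio $1+\varepsilon/(4H)$ above it. These two descriptions give $|\mathcal G|\le CG\log(2H)$. The table has $HSK\prod_iA_i$ entries, and each of the $|\mathcal G|^d$ runs requests at most $HSK\sum_iA_i$ of them. ∎

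## 5 Discussion

In a robust game, the uncertainty level determines which joint actions need to be sampled. Leaving it undecided therefore has a polynomial cost that has no single-agent counterpart. For a common level and a fixed number of agents, we have determined this cost up to logarithms.

Some cases remain open. For agent-specific levels, our bounds need not match when $m=2$ or $A_m<G^3$. The constants $c_m$ decay at least exponentially, so the rate for a growing number of agents is not settled. It would also be interesting to treat total variation and Kullback–Leibler sets.

## A Proof of technical lemmas

**Proof of Lemma 1.** If $V^{\pi,R}_{i,h+1}=U^\pi_{i,h+1}+c$ for a constant $c$, then (2) gives $V^{\pi,R}_{i,h}=U^\pi_{i,h}+c+R\min U^\pi_{i,h+1}$. This proves the identity by induction. It also shows that $\max V^{\pi,R}_{i,h}-\min V^{\pi,R}_{i,h}\le L_R$.

The right side of (2) is nonexpansive in the continuation value $V$ in sup norm. For fixed $V$, replacing $R$ by $R'$ changes it by at most $|R-R'|(\max V-\min V)$. Summing over the $H$ steps proves the inequality. ∎

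**Proof of Lemma 2.** The product $\prod_k(Z_k/\mathbb E_{k-1}Z_k)$ has mean one. Apply Markov's inequality and then the inequality of arithmetic and geometric means. ∎

## B Proof of Corollary 1

Robust values do not sum to a constant, because the two agents face different worst-case kernels. We therefore work with $U$. At a common level, $U^\pi_{1,h}+U^\pi_{2,h}$ is a constant independent of $\pi$ and $s$.

Let $\pi^\times=\widehat\pi_1\times\widehat\pi_2$. Since $U_{2,h}^{\pi^\times}\le U_{2,h}^{\star,\widehat\pi_1}$,
$$U_{1,h}^{\star,\widehat\pi_2}-U_{1,h}^{\pi^\times}\le\big(U_{1,h}^{\star,\widehat\pi_2}-U_{1,h}^{\widehat\pi}\big)+\big(U_{2,h}^{\star,\widehat\pi_1}-U_{2,h}^{\widehat\pi}\big).$$
The same bound holds for agent 2. By (5) and Lemma 1, $\mathsf{gap}^{\bar{\mathbf R}}(\pi^\times)\le\varepsilon/2$. Rounding adds at most $\varepsilon/2$. ∎

## C Proof of Theorem 2

We first build an RMG that is exactly a weighted sum of one-shot games, with payoffs depending on $R$ through one scalar at each step. We then choose one-shot games in which the level selects one of about $\Gamma$ profiles of agents $2,\dots,m$. Against each profile, agent 1 must find a different hidden action.

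### C.1 Construction of the hard problem instances

**The Markov game.** Put $p=1/(2L)\le1/4$. There are $m+1$ *payout states* $0,e_1,\dots,e_m$, identified with the zero and unit vectors of $\mathbb R^m$. The remaining states form the set $\mathcal D$ of *decision states*. The game is specified by functions $\alpha_i,\beta_i$ of $(h,s,\mathbf a)$ with values in $[-2,2]$.

- At a payout state $z$, agent $i$ receives $z_i$. The next state is uniform on $\mathcal D$ with probability $p$, and is $z$ otherwise.
- At a decision state, agent $i$ receives $\frac12+\frac{\alpha_i}{8m}$. The next state is uniform on $\mathcal D$ with probability $1-p$. Otherwise it is a payout state: $e_i$ with conditional probability $\frac1{2m}+\frac{\beta_i}{8m}$, and $0$ with the remaining probability.

If $m=2$ and $(\alpha_2,\beta_2)=-(\alpha_1,\beta_1)$, we instead use only the payout states $e_1,e_2$ and replace $\frac1{2m}$ by $\frac12$. This makes the game zero-sum. In both versions, each payout state has conditional probability at least $1/(4m)$.

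With $\gamma=1-R$, define
$$q_h(R)=\gamma p\sum_{k=0}^{h-2}(\gamma(1-2p))^k,\qquad\theta_h(R)=\gamma p\sum_{k=0}^{H-h-1}(\gamma(1-p))^k.$$

**Lemma 3.** *Let $z$ be a payout state with $z_i=0$, and put $u_i=\alpha_i+\theta_h(R)\beta_i$. For every Markov policy $\pi$, up to an additive constant independent of $\pi$,*
$$V_{i,1}^{\pi,R}(z)=\frac1{8m|\mathcal D|}\sum_{h=1}^H\sum_{s\in\mathcal D}q_h(R)\,\mathbb E_{\mathbf a\sim\pi_h(\cdot|s)}u_i(h,s,\mathbf a).$$

*Proof.* Suppose $z$ minimizes $V^{\pi,R}_{i,h+1}$. Every state moves to a uniform decision state with probability at least $p$. The state $z$ does so with probability exactly $p$, otherwise stays at $z$, and pays zero. By (2), $z$ also minimizes $V^{\pi,R}_{i,h}$.

By induction, the robust value is thus the ordinary value of the chain that is reset to $z$ with probability $R$ at each step. Start this chain at $z$. The probability of being in $\mathcal D$ obeys $q_1=0$ and $q_{h+1}=\gamma(p+(1-2p)q_h)$, so it equals $q_h(R)$. Given this event, the state is uniform on $\mathcal D$.

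A visit to $\mathcal D$ at step $h$ earns the immediate reward. With probability $\gamma p$ times the conditional probability of $e_i$, it also earns a stay at $e_i$ of mean length $\sum_{k=0}^{H-h-1}(\gamma(1-p))^k$. This accounts for all rewards of agent $i$. ∎

**Dependence on the level.** Let $w=\min\{R_+-R_-,p\}$. We use only the levels
$$R(x)=R_-+(1-x)w,\qquad x\in[0,1].$$
They satisfy $R\le3p$, so $\gamma\ge1/4$. Call $h$ *active* if $H/4+1\le h\le3H/4$, and set $\alpha_i=\beta_i=0$ at other steps. There are at least $H/4$ active steps. A *cell* is a pair $(h,s)$ with $h$ active and $s\in\mathcal D$, so there are at least $c_mHS$ cells.

At an active step, both sums above contain all terms with $k<L/8$. Each such term is at least $1-5pk\ge1/2$. Therefore
$$2^{-7}\le q_h,\theta_h\le1,\qquad\frac L{512}\le-\theta_h'(R)=p\sum_{k=0}^{H-h-1}(k+1)(\gamma(1-p))^k\le2L.$$
Write $\vartheta(x)=\theta_h(R(x))$, suppressing $h$. Put $\sigma=Lw/512$ and $\Lambda=1024$. Then
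$$\sigma(x-y)\le\vartheta(x)-\vartheta(y)\le\Lambda\sigma(x-y)\quad(x\ge y),\qquad\frac{(G-1)\varepsilon}{1024H}\le\sigma\le1.\tag{6}$$
Suppose agent $i$ has level $R(x)$. We can give it the payoff $\vartheta(x)-\vartheta(y)$, for any fixed $y$, by taking $\beta_i=1$ and $\alpha_i=-\vartheta(y)$. The same holds for linear combinations of these payoffs whose coefficients have absolute sum at most one. The resulting game does not depend on $x$.

For a policy $\pi$, let $\mathbb E$ average over a uniform cell $(h,s)$ and $\mathbf a\sim\pi_h(\cdot|s)$. By Lemma 3, every $\varepsilon$-robust CCE satisfies
$$\mathbb E\Big[q_h(R_i)\big(u_i(a_i',\mathbf a_{-i})-u_i(\mathbf a)\big)\Big]\le\nu:=\frac{32m\varepsilon}H\tag{7}$$
for every agent $i$ and every deviation $a_i'$. The deviation may be randomized and may depend on the cell.

**Hidden actions.** Agent 1 has $B\ge2$ special actions called *probes*. The actions of the other agents determine a *label* $\mathbf b$ from a set of size $M$. For each cell and label, draw an independent uniform probe $o(h,s,\mathbf b)$.

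When $a_1=o(h,s,\mathbf b)$, we raise $\beta_1$ by $\kappa\in(0,1]$. This gives agent 1 a *bonus* $\kappa\theta_h(R_1)$. In this appendix, we also lower $\beta_2$ by $\kappa$. The rewards do not depend on the hidden probes.

Each label $\boldsymbol\ell$ will correspond to a vector of levels. We draw $\boldsymbol\ell$ uniformly and announce its levels. Put
$$\mathsf{hit}=\mathbf 1\{a_1=o(h,s,\boldsymbol\ell)\}.$$

**The one-shot games.** Choose integers $1\le n_j\le\max\{1,\lfloor A_j/(2m)\rfloor\}$ for $j=2,\dots,m$. Agent $j$ plays a digit $b_j\in\{0,\dots,n_j-1\}$, and its surplus actions are copies of digit 0. The label is $\mathbf b=(b_2,\dots,b_m)$, so $M=\prod_jn_j$. Define
$$\Delta_1=1,\qquad\Delta_j=\frac{\Delta_{j-1}}{2n_j},\qquad y_j=\sum_{k=2}^j2b_k\Delta_k,\qquad I_j(\mathbf b)=[y_j,y_j+\Delta_j].$$
These intervals are nested subsets of $[0,1]$. The label $\boldsymbol\ell$ corresponds to the common level $R(x)$, where $x$ is the left endpoint of $I_m(\boldsymbol\ell)$.

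For each $j$ with $n_j\ge2$ and each digit $v$ of agent $j$, agent 1 has a *challenge* $(j,v)$. Its other $B>A_1/2$ actions are probes. Let $\rho=1/(200m\Lambda)$. The challenge $(j,v)$ pays $u_1=-u_j=\rho^jg_j(v,\mathbf b)$ and zero to the other agents, where
$$g_j(v,\mathbf b)=\begin{cases}\vartheta(x)-\vartheta(y_j+\Delta_j),&v>b_j,\\ 0,&v=b_j,\\ \vartheta(y_j)-\vartheta(x),&v<b_j.\end{cases}$$
A challenge is thus a bet that $x$ lies on a specified side of $I_j(\mathbf b)$. A probe pays only the bonus, which agent 2 loses. For $m=2$ the game is zero-sum.

Set $\kappa=2^{17}m\nu$, which is at most 1 by (3), and put
$$\bar M=\max\{1,\rho^{m+1}2^{-m}\sigma/\kappa\}.$$
By (6), $\bar M\ge c_mG$. Choose $n_2,n_3,\dots$ successively, each as large as possible subject to its upper bound and to the running product being at most $\bar M$. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$, this gives
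$$c_m\Gamma\le M\le\bar M.\tag{8}$$

### C.2 Establishing the minimax lower bound

**Step 1: an equilibrium must play the hidden probes.** Fix $\boldsymbol\ell$ and the hidden probes. For $\mathbf b\ne\boldsymbol\ell$, let $j^*$ be the first index with $b_j\ne\ell_j$, and put
$$D=\sigma\Delta_{j^*}|b_{j^*}-\ell_{j^*}|,\qquad\Psi=\rho^{j^*}D.$$
For $\mathbf b=\boldsymbol\ell$, put $j^*=\infty$ and $\Psi=0$. Since $\Delta_m\ge2^{-m}/M$, (8) gives
$$\kappa\mathbf 1\{\mathbf b\ne\boldsymbol\ell\}\le\rho\Psi.\tag{9}$$

If $j^*$ is finite, every point of $I_{j^*}(\mathbf b)$ is at distance between $(2k-1)\Delta_{j^*}$ and $(2k+1)\Delta_{j^*}$ from $x$, where $k=|b_{j^*}-\ell_{j^*}|$. Together with (6) and nesting, this gives three facts:

- (a) If $j<j^*$, then $x\in I_j(\mathbf b)$. Hence $g_j(v,\mathbf b)\le0$ for all $v$, and $g_j(\ell_j,\mathbf b)=0$.
- (b) If $j=j^*$, then $g_j(\ell_j,\mathbf b)\ge D$.
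- (c) If $j>j^*$, then $|g_j(v,\mathbf b)|\le3\Lambda D$ for all $v$.

Let $\pi$ be an $\varepsilon$-robust CCE. Write $\langle f\rangle=\mathbb E[q_hf]$ and $\bar u=\langle u_1\rangle+\nu$. We apply (7) to three kinds of deviation.

First, let agent 1 play $(j,\ell_j)$ with $j$ uniform in $\{2,\dots,m\}$. If $n_j=1$, it plays any probe instead, which pays at least zero. By (a)–(c), its expected payoff is at least
$$\frac1{m-1}\Big(1-\frac{3\Lambda\rho}{1-\rho}\Big)\Psi\ge\frac\Psi{2m}.$$
Therefore
$$0\le\langle\Psi\rangle\le2m\bar u.\tag{10}$$

Second, let each agent $j\ge2$ separately deviate to $\ell_j$. Suppose $a_1$ challenges agent $j$. After deviating, that agent loses nothing if $j\le j^*$, by (a). It loses at most $3\Lambda\rho\Psi$ if $j>j^*$, by (c). If $a_1$ is a probe, then after deviating agent 2 loses at most $\kappa\theta_h\mathsf{hit}+\rho\Psi$, by (9). Since $\sum_{j\ge2}u_j=-u_1$, summing (7) over $j\ge2$ yields
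$$\bar u\le m\nu+4\Lambda\rho\langle\Psi\rangle+\kappa\langle\theta_h\mathsf{hit}\rangle.\tag{11}$$

Third, let agent 1 play $o(h,s,\boldsymbol\ell)$. By (9), this pays at least $\kappa\theta_h-\rho\Psi$. Hence
$$\kappa\langle\theta_h\rangle\le\bar u+\rho\langle\Psi\rangle.\tag{12}$$

Inequalities (10) and (11) give $\kappa\langle\theta_h\mathsf{hit}\rangle\ge0.96\,\bar u-m\nu$. Inequalities (10) and (12) give $\kappa\langle\theta_h\rangle\le1.01\,\bar u$. Also $m\nu\le\kappa\langle\theta_h\rangle/8$, because $\langle\theta_h\rangle\ge2^{-14}$. We conclude that
$$\langle\theta_h\mathsf{hit}\rangle\ge\tfrac34\langle\theta_h\rangle.\tag{13}$$

**Step 2: finding the hidden probes is expensive.** Let $\mathbf E$ average over the hidden probes, $\boldsymbol\ell$, the learner's run, a uniform cell, and an action drawn from the output policy at that cell. The next lemma is a truncated form of the change-of-measure argument of Auer et al. (2002).

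**Lemma 4.** *Let $\omega\in[0,1]$ be a fixed function of the cell and $\boldsymbol\ell$. If an $(N_0,N_1)$-learner achieves $\mathbf E[\omega(\mathsf{hit}-1/B)]\ge\zeta>0$, then*
$$\frac{N_0}M+N_1\ge\frac{c_m\zeta^3HSLB}{\kappa^2}.$$

*Proof.* Fix the cell and $\boldsymbol\ell$. Let $T$ count the calls at this cell that use a probe and have label $\boldsymbol\ell$. Modify the learner so that it aborts, with no output, rather than let $T$ exceed a threshold $T_0$.

Condition on all other hidden probes. Let $\mathbb P_o$ be the law of the modified run when $o(h,s,\boldsymbol\ell)=o$. Let $\mathbb P_0$ be its law when this bonus is removed.

A bonus changes two transition probabilities by $p\kappa/(8m)$, and both are at least $p/(4m)$. Bounding KL divergence by $\chi^2$ divergence, each affected call contributes at most $p\kappa^2$. The chain rule gives
$$\sum_o\mathsf{KL}(\mathbb P_0\|\mathbb P_o)\le p\kappa^2T_0.$$
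The probabilities that the output assigns to the $B$ probes sum to at most one. By Pinsker's and Jensen's inequalities, the modified learner therefore hits with probability at most $1/B+\sqrt{p\kappa^2T_0/(2B)}$.

The original learner differs only when $T>T_0$. Apply Markov's inequality to this event, multiply by $\omega$, and average over the cell and $\boldsymbol\ell$:
$$\zeta\le\sqrt{\frac{p\kappa^2T_0}{2B}}+\frac{\mathbf ET}{T_0}.$$
Taking $T_0=\zeta^2B/(2p\kappa^2)$ gives $\mathbf ET\ge\zeta^3B/(4p\kappa^2)$.

On the other hand, the first $N_0$ calls are independent of $\boldsymbol\ell$, and each has only one label. Hence $\mathbf ET$ is at most $N_0/M+N_1$ divided by the number of cells. ∎

**Step 3: combining the two steps.** Take $\omega=q_h\theta_h\ge2^{-14}$. By (13), an $\varepsilon$-correct learner has $\mathbf E[\omega\,\mathsf{hit}]\ge\frac9{16}\mathbf E\omega$. As $B\ge2$, Lemma 4 applies with $\zeta=2^{-18}$. Since $B>A_1/2$ and $\kappa=C_m\varepsilon/H$, we obtain $N_0/M+N_1\ge c_mN^\star$. Now (8) proves the theorem. ∎

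## D Proof of Theorem 3

We keep the Markov game and Lemma 4, and change the one-shot games. Challenges are no longer available, since they require two agents' payoffs to depend on the same level. Instead, each agent reports its own level under a proper scoring rule, written as a mixture of threshold bets as in Schervish (1989).

A fixed quadratic rule would charge only the square of the reporting error. To obtain a nearly linear charge, we concentrate the bets around a point chosen by another agent, who is paid to track the report.

If $\bar G\le C_m$, the claim follows from Theorem 2. We therefore assume that $\bar G$ is large, and put
$$n=\lfloor c_m\bar G/\log^2\bar G\rfloor\ge2,\qquad\lambda=2+\log n,\qquad\tau=\frac\sigma{n\lambda},\qquad\mu=\frac\tau{1536}.$$

### D.1 Construction of the hard problem instances

Each agent $i$ has a *report* $v_i$ and an *anchor* $t_i$, both in $\{0,\dots,n-1\}$. It chooses $v_i$ itself. Its anchor is chosen by agent $f(i)$, where $f(i)=i+1$ for $i<m$ and $f(m)=2$. Since $m\ge3$, we have $f(i)\notin\{1,i\}$.

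Each agent $i\ge2$ needs at most $n^3\le A_m$ actions, and surplus actions are copies. Agent 1 has $n$ reports and $B=A_1-n\ge A_1/2$ probes. When it plays a probe, we define $v_1=t_1$.

The label is $\mathbf b=(t_1,v_2,\dots,v_m)$, so $M=n^m$. The label $\boldsymbol\ell$ corresponds to the levels $R_i=R(\ell_i/n)$. With $k$ ranging over $\frac12,\frac32,\dots,n-\frac32$, define
$$\mathsf{sc}_i(v,t)=\frac1\lambda\sum_k\frac{\vartheta(\ell_i/n)-\vartheta(k/n)}{|k-t|}\big(\mathbf 1\{k<v\}-\mathbf 1\{k<t\}\big),$$
$$u_i=\mathsf{sc}_i(v_i,t_i)-\mu\sum_{j:f(j)=i}|t_j-v_j|.$$
Agent 1 also receives the bonus, which in this appendix no other agent loses. On either side of $t$, we have $\sum_k|k-t|^{-1}\le\lambda$. Also $2n\mu\le1$. These payoffs are therefore realizable with $|\alpha_i|,|\beta_i|\le2$.

Put $X_i=|v_i-\ell_i|$ and $Z_i=|v_i-t_i|$. The half-integers $k$ between $v_i$ and $\ell_i$ satisfy $\sum_k|k-\ell_i|=X_i^2/2$ and $|k-t_i|\le X_i+Z_i$. By (6), with the convention $0/0=0$,
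$$\mathsf{sc}_i(\ell_i,t_i)-\mathsf{sc}_i(v_i,t_i)\ge\frac{\tau X_i^2}{2(X_i+Z_i)},\qquad\mathsf{sc}_i(\ell_i,t_i)\le\Lambda\lambda\tau(X_i+Z_i).\tag{14}$$

### D.2 Establishing the minimax lower bound

**Step 1: reports and anchors are accurate.** Let $\pi$ be an $\varepsilon$-robust CCE, and put $W=\sum_i(X_i+Z_i)$. Then $W\ge\mathbf 1\{\mathbf b\ne\boldsymbol\ell\}$, so the realized bonus is at most $\kappa(\mathsf{hit}+W)$.

Let each agent $i$ separately deviate by reporting $\ell_i$ and setting each anchor $t_j$ that it controls to $\ell_j$. Its score improves as in (14). Each tracking term improves by at least $\mu(Z_j-X_j)$. This includes the case where $j=1$ and $a_1$ is a probe, since that term then stays zero and $Z_1=0$.

The agents now have different weights in (7). However, for all $q,q'\in[2^{-7},1]$ and $X,Z\ge0$,
$$q\frac{\tau X^2}{2(X+Z)}+q'\mu(Z-X)\ge\frac\mu{384}(X+Z).$$
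If $Z\ge2X$, the second term alone proves this. If $Z<2X$, the first term is at least $2\mu X$ and the second is at least $-\mu X$, which also suffices.

Summing (7) over the agents gives
$$\frac\mu{384}\mathbb EW\le m\nu+\kappa\,\mathbb E\,\mathsf{hit}+\kappa\,\mathbb EW.$$
Provided that $\kappa\le\mu/768$, it follows that
$$\mu\,\mathbb EW\le768\,(m\nu+\kappa\,\mathbb E\,\mathsf{hit}).\tag{15}$$

**Step 2: an equilibrium must play the hidden probes.** Since $\mathsf{sc}_1(t,t)=0$, deviating to $o(h,s,\boldsymbol\ell)$ pays agent 1 at least $\kappa\theta_h-\kappa W$. By (14), its realized payoff is at most $\Lambda\lambda\tau W+\kappa(\mathsf{hit}+W)$. Hence (7) and (15) give
$$2^{-14}\kappa\le\nu+\kappa\,\mathbb E\,\mathsf{hit}+(\Lambda\lambda\tau+2\kappa)\,\mathbb EW\le C_0\lambda\,(m\nu+\kappa\,\mathbb E\,\mathsf{hit})$$
for a universal constant $C_0$.

Choose $\kappa=2^{15}C_0\lambda m\nu$. By (6), the condition $\kappa\le\mu/768$ holds whenever $n\lambda^2\le c_m(G-1)$. Our choice of $n$ ensures this. We conclude that
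$$\mathbb E\,\mathsf{hit}\ge\frac{2^{-15}}{C_0\lambda}.$$

**Step 3: counting samples.** Since $B\ge\bar G^3/2$ and $\bar G$ is large, $1/B\le2^{-17}/(C_0\lambda)$. For an $\varepsilon$-correct learner, Lemma 4 therefore applies with $\omega=1$ and $\zeta=2^{-16}/(C_0\lambda)$. With $N_1=0$, it gives
$$N_0\ge\frac{c_mn^mN^\star}{\lambda^5}\ge\frac{c_m\bar G^mN^\star}{\log^{2m+5}(2\bar G)}.\qquad∎$$
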